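\documentclass{amsart}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{mathtools,amssymb}

\theoremstyle{plain}
\newtheorem{thrm}[subsubsection]{Theorem}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{coro}[subsubsection]{Corollary}
\newtheorem{prop}[subsubsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[subsubsection]{Definition}
\newtheorem{ex}[subsubsection]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}

\title[Connecting marginal independence structures]{A short proof of the connectivity theorem for marginal independence structures of Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deligeorgaki, Markham, Misra and Solus proved that five kinds of binomial moves connect the unconditional dependence graphs of Bayesian networks on $n$ nodes. Their proof rests on a generating set for a toric ideal. We give a one-paragraph proof, which turns the nodes into sources one at a time. It uses only four of the five moves, and it joins graphs with $e$ and $e'$ edges in at most $e+e'$ steps. We also obtain their reduced Gr\"obner basis by a short, independent argument that requires no $S$-polynomials.
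\end{abstract}

\maketitle

\section{Introduction}

A Bayesian network describes the dependencies among jointly distributed random variables by means of a directed acyclic graph (DAG) $\D$. Two variables are independent in every distribution Markov to $\D$ when each path between their nodes contains a collider. Joining all other pairs of nodes gives the \emph{unconditional dependence graph} $\U^\D$. The DAGs sharing this graph form an \emph{unconditional equivalence class} (UEC), and the graph is called a \emph{UEC-representative}. These graphs are the bound graphs of posets, characterized by McMorris and Zaslavsky \cite{MZ}. The DAGs that realize a given one are described in \cite{TIL,MDMS}.

To estimate $\U^\D$ from data by a random walk, one needs moves that can reach every UEC-representative. Deligeorgaki, Markham, Misra and Solus \cite{DMMS} introduced five such moves: \emph{within-fiber}, \emph{out-of-fiber-add}, \emph{out-of-fiber-delete}, \emph{merge} and \emph{split}. Their main theorem \cite[Theorem~4.3.1]{DMMS}, on which their sampler \texttt{GrUES} is based, says that these moves connect all UEC-representatives on $n$ nodes.

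Their proof is the only earlier one we know of. It starts from the Gr\"obner basis of the ideal of a distributive lattice and extracts generators for a toric ideal in a subring. The Fundamental Theorem of Markov Bases \cite{DS} then connects each fiber of the toric map. Two further lemmas connect the graphs with a fixed number of sources, and merge and split finally change that number. In this paper we replace this chain of results by a direct argument. The material is divided as follows.

\subsection*{The combinatorics of the representatives}
Section~\ref{sec:graphs} recalls how a UEC-representative is written as a monomial that lists the sources of a DAG and their descendants. This section contains nothing new, and its proofs are included to make the paper self-contained.

\subsection*{The algebra of the fibers}
Section~\ref{sec:grobner} reproves the Gr\"obner basis theorem \cite[Theorem~3.2.9]{DMMS} by recovering each standard monomial from its image. The method is the classical one behind Hibi's relations \cite{Hibi} and Sturmfels's sorting relations \cite[Chapter~14]{Sturmfels}. Applying it directly in the ring of interest avoids both the larger ring and the case analysis of $S$-polynomials in \cite{DMMS}.

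\subsection*{Connectivity}
Section~\ref{sec:traversing} proves the main theorem (Theorem~\ref{thrm:main}) from Lemma~\ref{lem:rep} alone. Any node that is not a source can be deleted from all but one of its cliques. This step appears in the proof of \cite[Lemma~4.1.6]{DMMS}, where it prepares an exchange of sources. Our observation is that following it with a split, and repeating, already proves the whole theorem, because the process ends at the edgeless graph. Routing all paths through one extreme graph is a familiar device; see \cite[Theorem~3.1]{AW} for Markov equivalence classes. Edge operations on bound graphs have also been studied by Tagusari \cite{Tagusari}.

\section{Unconditional Dependence Graphs}
\label{sec:graphs}

We first fix notation and then describe the monomials on which the moves act.

\subsection{Preliminaries}
All graphs have node set $[n]=\{1,\ldots,n\}$, where $n\geq1$. We abbreviate $A\cup\{c\}$ and $A\setminus\{c\}$ to $A\cup c$ and $A\setminus c$. In a DAG, $u$ is an \emph{ancestor} of $v$, and $v$ a \emph{descendant} of $u$, if a directed path, possibly of length zero, leads from $u$ to $v$. A \emph{source} is a node with no incoming edge. A \emph{trek} is a path that contains no collider $a\rightarrow b\leftarrow c$.

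\begin{defn}
For a DAG $\D$, the graph $\U^\D$ joins two distinct nodes exactly when $\D$ has a trek between them. The set of all graphs $\U^\D$ on $[n]$ is denoted by $\mathbb{U}^n$.
\end{defn}

\subsection{Monomial representations}
Take a variable $x_{i|A}$ for each $i\in[n]$ and $A\subseteq[n]\setminus i$.

\begin{defn}
A \emph{representation} is a monomial
\begin{equation}\label{eq:rep}
m=\prod_{i\in M}x_{i|A_i}
\qquad\text{with}\qquad
M\subseteq[n],\quad \bigcup_{i\in M}A_i=[n]\setminus M.
\end{equation}
Its \emph{sources} are the elements of $M$, and its \emph{cliques} are the sets $A_i\cup i$. It represents the graph $\U(m)$ in which two distinct nodes are adjacent exactly when one of these cliques contains both.
\end{defn}

A source $i$ lies in only one clique of $m$, so its set of neighbors in $\U(m)$ is $A_i$.

\begin{ex}\label{ex:rep}
For $n=4$, the monomial $x_{1|34}x_{2|34}$ has sources $1,2$ and cliques $\{1,3,4\}$, $\{2,3,4\}$. Its graph has every edge except $\{1,2\}$.
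\end{ex}

The next lemma is a form of the characterization in \cite{MZ}; see also \cite[Theorem~4.7]{TIL} and \cite[Theorem~1]{MDMS}. Its proof shows that the monomials \eqref{eq:rep} are exactly those listing the sources of a DAG with their proper descendants, which are the monomial representations of \cite{DMMS}.

\begin{lemma}\label{lem:rep}
A graph belongs to $\mathbb{U}^n$ if and only if it has a representation.
\end{lemma}

\begin{proof}
A trek has the form $v\leftarrow\cdots\leftarrow u\rightarrow\cdots\rightarrow w$, where $u$ may equal $v$ or $w$, so its ends have a common ancestor. Conversely, if $u$ is the last common ancestor of $v$ and $w$ in a topological order, then directed paths from $u$ to $v$ and to $w$ meet only at $u$ and form a trek. Every node descends from a source, so distinct nodes are adjacent in $\U^\D$ exactly when they descend from a common source.

Thus $\U^\D=\U(m)$, where $M$ is the set of sources of $\D$ and $A_i$ is the set of descendants of $i$ other than $i$. Every representation arises in this way, from the DAG with edges $i\rightarrow c$ for $i\in M$ and $c\in A_i$.
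\end{proof}

The number of sources depends only on the graph. Let $\alpha(\U)$ be the largest size of an independent set of $\U$. Let the \emph{intersection number} $\delta(\U)$ be the least number of cliques covering all edges and all nodes of $\U$. Thus an isolated node counts as a clique, a convention that is implicit in \cite{DMMS}. We recall their characterization with essentially their argument.

\begin{prop}[{\cite[Theorem~2.3.4]{DMMS}}]\label{prop:alpha}
A graph $\U$ belongs to $\mathbb{U}^n$ if and only if $\alpha(\U)=\delta(\U)$. In that case each of its representations has $\delta(\U)$ sources.
\end{prop}

\begin{proof}
A clique meets an independent set at most once, so $\alpha\leq\delta$. The sources of a representation are independent and its cliques form a cover, so $\delta\leq|M|\leq\alpha$. Conversely, suppose that $M$ is independent and that some cover has $|M|$ cliques. By counting, each of these cliques contains exactly one $i\in M$, and $i$ lies in no other. Writing that clique as $A_i\cup i$, with $i\notin A_i$, gives a representation.
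\end{proof}

\section{A Gr\"obner Basis for Moving within Fibers}
\label{sec:grobner}

This section recovers the Gr\"obner basis of \cite{DMMS} and the connectivity of the fibers. Neither result is needed for the main theorem.

\subsection{The toric ideal and its binomials}
For a field $\mathbb{K}$, consider the homomorphism
\[
\phi:\mathbb{K}[x_{i|A}]\longrightarrow\mathbb{K}[y_1,\ldots,y_n,\beta_1,\ldots,\beta_n],
\qquad
x_{i|A}\longmapsto y_i\prod_{c\in A}\beta_c.
\]
List the variables $x_{i|A}$ by increasing $i$ and, for equal $i$, by increasing $|A|$, breaking ties arbitrarily. We use the graded reverse lexicographic order in which, of two monomials of equal degree, the smaller has the higher exponent on the last listed variable where they differ. The order in \cite{DMMS} is of this kind.

\begin{defn}
Let $T$ be the set of binomials
\begin{equation}\label{eq:T}
x_{i|A}\,x_{j|B}-x_{i|A\setminus C}\,x_{j|B\cup C},
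\end{equation}
where $x_{i|A}$ is listed before $x_{j|B}$ and $C\coloneqq A\setminus(B\cup j)$ is nonempty.
\end{defn}

The second term of \eqref{eq:T} is $x_{i|A\cap B}\,x_{j|A\cup B}$ if $j\notin A$, and it is $x_{i|(A\cap B)\cup j}\,x_{j|(A\setminus j)\cup B}$ if $j\in A$. Hence $T$ consists of the two families of \cite[Theorem~3.2.8]{DMMS}, read with $i\leq j$ and with zero binomials omitted.

\subsection{The reduced Gr\"obner basis}
Each binomial in $T$ pushes into the later factor every node that can go there. This makes the standard monomials easy to describe.

\begin{thrm}[{\cite[Theorem~3.2.9]{DMMS}}]\label{thrm:gb}
The set $T$ is the reduced Gr\"obner basis of $\ker(\phi)$.
\end{thrm}

\begin{proof}
Both terms of \eqref{eq:T} have the same image, so $T\subseteq\ker(\phi)$. The variable $x_{j|B\cup C}$ is listed after the other three, so the initial term is $x_{i|A}x_{j|B}$. Call a monomial \emph{standard} if none of these initial terms divides it. A monomial $x_{i_1|A_1}\cdots x_{i_d|A_d}$, written in list order with repetitions allowed, is standard exactly when
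\begin{equation}\label{eq:standard}
A_p\subseteq A_q\cup i_q\qquad\text{for all }p<q.
\end{equation}

Such a monomial is determined by its image. Indeed, the exponents of the $y_i$ give the sequence $i_1\leq\cdots\leq i_d$. For each node $c$, condition \eqref{eq:standard} says that $\{p:c\in A_p\}$ is a final segment of $\{p:i_p\neq c\}$, and the length of this segment is the exponent of $\beta_c$.

Now divide any $f\in\ker(\phi)$ by $T$. The remainder lies in $\ker(\phi)$ and is a linear combination of standard monomials. These map to distinct monomials, so the remainder is zero. Thus $T$ is a Gr\"obner basis. It is reduced because its initial terms are distinct quadratic monomials and the second term of \eqref{eq:T} satisfies \eqref{eq:standard}.
\end{proof}

A \emph{within-fiber} move replaces two factors $x_{i|A}x_{j|B}$ of a representation by $x_{i|A\setminus C}x_{j|B\cup C}$, for some $C\subseteq A\setminus B$. It preserves $M$ and $\bigcup_i A_i$, so the result is again a representation.

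\begin{coro}
Two representations with the same image under $\phi$ are connected by within-fiber moves.
\end{coro}

\begin{proof}
Both reduce modulo $T$ to the same standard monomial. Each reduction step is a within-fiber move, and so is its reverse.
\end{proof}

\section{Connecting the Space of UECs}
\label{sec:traversing}

We now recall the remaining four moves of \cite{DMMS} and prove the main theorem. We then consider what smaller sets of moves can do.

\subsection{Out-of-fiber moves, merge and split}
We shorten the names of the two \emph{out-of-fiber} moves to \emph{delete} and \emph{add}.

\begin{defn}
Each move replaces the indicated factors of a representation and keeps the others:
\[
\begin{array}{lrcll}
\textit{delete}: & x_{i|A}\,x_{j|B} &\longrightarrow& x_{i|A\setminus c}\,x_{j|B}
 & \text{if } c\in A\cap B,\\[3pt]
\textit{add}: & x_{i|A}\,x_{j|B} &\longrightarrow& x_{i|A\cup c}\,x_{j|B}
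 & \text{if } c\in B\setminus A,\\[3pt]
\textit{split}: & x_{i|A} &\longrightarrow& x_{i|A\setminus c}\,x_{c|A\setminus c}
 & \text{if $c\in A$ lies in no other clique},\\[3pt]
\textit{merge}: & x_{i|A}\,x_{c|A} &\longrightarrow& x_{i|A\cup c}. &
\end{array}
\]
A move on a graph is a move on any one of its representations.
\end{defn}

Delete and add preserve both $M$ and $\bigcup_i A_i$. Split transfers $c$ from this union to $M$, and merge transfers it back. Hence every move preserves \eqref{eq:rep}, and by Lemma~\ref{lem:rep} it stays within $\mathbb{U}^n$. Add undoes delete, and merge undoes split.

\begin{ex}
Starting from Example~\ref{ex:rep}, we make first $3$ and then $4$ a source:
\begin{align*}
x_{1|34}x_{2|34}
&\xrightarrow{\text{delete}} x_{1|34}x_{2|4}
\xrightarrow{\text{split}} x_{1|4}x_{2|4}x_{3|4}\\
&\xrightarrow{\text{delete twice}} x_{1|4}x_{2|\emptyset}x_{3|\emptyset}
\xrightarrow{\text{split}} x_{1|\emptyset}x_{2|\emptyset}x_{3|\emptyset}x_{4|\emptyset}.
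\end{align*}
\end{ex}

\subsection{The connectivity theorem}
The procedure in the example always works. It yields \cite[Theorem~4.3.1]{DMMS} without within-fiber moves and with a bound on the number of steps.

\begin{thrm}\label{thrm:main}
Let $\U,\U'\in\mathbb{U}^n$ have $e$ and $e'$ edges. Then $\U$ can be transformed into $\U'$ by at most $e+e'$ delete, split, add and merge moves, with every intermediate graph in $\mathbb{U}^n$.
\end{thrm}

\begin{proof}
Choose a representation of $\U$, using Lemma~\ref{lem:rep}. If a node $c$ is not a source, delete it from all but one of the cliques containing it, and then apply split to $c$. Now $c$ is a source, and the old sources remain sources. Repeating this makes every node a source, so we arrive at $x_{1|\emptyset}\cdots x_{n|\emptyset}$. The same procedure leads there from $\U'$. Follow the first sequence of moves and then undo the second.

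For the bound, a delete or split creates no edge, since each new clique lies in an old one. It destroys the edge $\{i,c\}$, since it removes $c$ from the neighbor set of the source $i$. So the two sequences have at most $e$ and $e'$ moves.
\end{proof}

\subsection{Smaller sets of moves}
Let $\mathbb{U}^n_k$ be the set of graphs in $\mathbb{U}^n$ with intersection number $k$. An intermediate result of \cite{DMMS} connects $\mathbb{U}^n_k$ by within-fiber and out-of-fiber moves. We did not need it, but their exchange of sources gives it quickly, and again within-fiber moves can be omitted.

\begin{prop}
Each $\mathbb{U}^n_k$ is connected by add and delete moves.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:alpha}, the graphs in $\mathbb{U}^n_k$ are those represented with $k$ sources. Adds take every representation with source set $M$ to $\prod_{j\in M}x_{j|[n]\setminus M}$, so all representations with the same sources are connected. Given $i\in M$ and $c\notin M$, start from this product and delete $c$ from every clique except $A_i\cup i$. Replacing the factor $x_{i|A_i}$ by $x_{c|(A_i\setminus c)\cup i}$ then represents the same graph with source set $(M\setminus i)\cup c$. Such exchanges connect all $k$-subsets of $[n]$.
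\end{proof}

Finally, both pairs of moves in Theorem~\ref{thrm:main} are needed.

\begin{prop}
For $n\geq3$, omitting either merge and split, or add and delete, disconnects $\mathbb{U}^n$, even if within-fiber moves are allowed.
\end{prop}

\begin{proof}
We show that the complete graph cannot reach the edgeless graph. Without merge and split, the intersection number cannot change from $1$ to $n$. Suppose instead that add and delete are omitted. A representation of the complete graph has one factor, so only split applies, and it removes a single edge $\{i,c\}$. The only representation of the resulting graph is $x_{i|A}x_{c|A}$ with $A=[n]\setminus\{i,c\}\neq\emptyset$. Here no split applies, within-fiber moves change nothing, and merge returns the complete graph.
\end{proof}

\end{document}
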